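# One Slice Suffices: An Elementary Proof that SOL Separates Text Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOL distance of Kornhardt, Piening, Chemseddine and Steidl compares text distributions through the hidden states of a fixed transformer. Their main theorem says that, for an injective transformer, SOL vanishes only if the two distributions agree. The known proof reduces this to a theorem on the double sliced Wasserstein distance, which rests on characteristic functions in infinite dimensions, a sharp Cramér–Wold theorem and a construction of transport plans. We give a direct proof in three short steps that uses none of these. A slice that avoids finitely many hyperplanes assigns a different real number to every text, so this one slice determines the distribution. The proof works for every slicing measure of full support and for text distributions with arbitrary weights.

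## 1 Introduction

Many language models can be sampled although their likelihood cannot be computed. To evaluate them, one needs a sample-based score for the gap between the generated distribution and the data distribution. Kornhardt et al. (2026) introduce such a score, called SOL. It replaces each text by the cloud of its hidden states and compares distributions of clouds by the double sliced Wasserstein distance (DSW) of Piening & Beinert (2026).

The central guarantee for SOL is *definiteness*: if the transformer is injective, two empirical text distributions at distance zero are equal (Kornhardt et al., 2026, Proposition 4.2). The proof given there is brief because it cites the definiteness of DSW, and nearly all the work lies in that citation.

The cited argument recovers a distribution from infinitely many slices. For texts, one slice is enough. There are only finitely many texts of bounded length, so a well-chosen slice sends them to pairwise distinct points of the real line. The probability of a text is then the mass of the corresponding point.

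**Contributions.**

1. We prove definiteness of SOL directly from its definition, for all text distributions (Proposition 4.1). The complete proof is Appendix A.1. Its only input from optimal transport is that two measures on $\mathbb R$ at Wasserstein distance zero coincide.
2. The same argument reproves the cited definiteness of DSW (Corollary 4.2). It also shows that a single random Gaussian slice almost surely separates all text distributions at once (Corollary 4.3).

## 2 Preliminaries

We use the setting of Kornhardt et al. (2026). A *text* is an element $\mathbf x$ of the finite set $\mathcal V^{\le L}=\bigcup_{l=1}^L\mathcal V^l$, where $\mathcal V$ is a finite vocabulary. Its length is $|\mathbf x|$, and $\mathbf x_{\le l}$ is its prefix of length $l$. We write $\mathcal P$ for probability measures, $\mathcal P_2$ for those with finite second moment, and $u_\#\rho$ for the push-forward of $\rho$ under $u$. The Wasserstein-2 metric on $\mathcal P_2(\mathbb R)$ is denoted by $\mathrm W$.

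**Token clouds.** A causal transformer enters only through its last hidden-token map $\mathbf h:\mathcal V^{\le L}\to\mathbb R^d$, since its state at position $l$ of $\mathbf x$ is $\mathbf h(\mathbf x_{\le l})$. We suppress the network parameters. The *token cloud* of $\mathbf x$ is

$$
T(\mathbf x):=\frac1{|\mathbf x|}\sum_{l=1}^{|\mathbf x|}\delta_{\mathbf h(\mathbf x_{\le l})}.
$$

**Double slicing.** Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$, let $L_2:=L_2([0,1])$, and fix $\gamma\in\mathcal P_2(L_2)$. The measure $\gamma$ has *full support* if every nonempty open set has positive mass.

For $\mu\in\mathcal P_2(\mathbb R^d)$ and $\xi\in\mathbb S^{d-1}$, let $Q_{\xi,\mu}\in L_2$ be the quantile function of the projected measure $\langle\xi,\cdot\rangle_\#\mu$. A *slice* is a pair $(\xi,g)\in\mathbb S^{d-1}\times L_2$, and it acts by $M_{\xi,g}(\mu):=\langle Q_{\xi,\mu},g\rangle_{L_2}$. For meta-measures $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$, set

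$$
\mathrm{DSW}^2(\boldsymbol\mu,\boldsymbol\nu\mid\gamma)
:=\int_{\mathbb S^{d-1}}\int_{L_2}
\mathrm W^2\big((M_{\xi,g})_\#\boldsymbol\mu,\,(M_{\xi,g})_\#\boldsymbol\nu\big)\,\mathrm d\gamma(g)\,\mathrm d\sigma(\xi).
\tag{1}
$$

**SOL.** For $p,q\in\mathcal P(\mathcal V^{\le L})$, the distance is

$$
\mathrm{SOL}(p,q):=\sqrt d\;\mathrm{DSW}(T_\#p,T_\#q\mid\gamma).
$$

## 3 Current Proof of the Metric Property

The existing proof has three layers.

**From texts to clouds.** Kornhardt et al. (2026, Appendix A.1) compare prefixes to show that $T$ is injective whenever $\mathbf h$ is. They then invoke Theorem 4.1 of Piening & Beinert (2026), by which DSW is a metric on empirical measures over empirical measures. The other two layers make up the proof of that theorem.

**Undoing the slicing in $L_2$.** Piening & Beinert (2026, Theorem 3.1) show that sliced Wasserstein distances on separable Banach spaces are definite. They establish Lipschitz continuity of the integrand in the direction and then apply the uniqueness theorem for characteristic functions.

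**Undoing the slicing in $\mathbb R^d$.** Next, they select a suitable transport plan between the meta-measures and show that the Wasserstein-over-Wasserstein distance vanishes (their Appendix B.1). This step uses the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007).

We keep the prefix comparison of the first layer, but carry it out after projecting to the line. The other two layers are replaced by the choice of $\xi$ and $g$ outside finitely many hyperplanes. For ordinary projections of finite point sets, such a choice is a classical device, see Appendix B.

## 4 Separation of Text Distributions by a Single Slice

### 4.1 Mapping a Text to a Real Number

For a text $\mathbf x$ and a slice $(\xi,g)$, we abbreviate

$$
f_{\xi,\mathbf x}:=Q_{\xi,T(\mathbf x)},
\qquad
z_{\xi,g}(\mathbf x):=\langle f_{\xi,\mathbf x},g\rangle_{L_2}.
$$

Thus $f_{\xi,\mathbf x}$ is the step function with $|\mathbf x|$ steps of equal width whose heights are the numbers

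$$
\langle\xi,\mathbf h(\mathbf x_{\le l})\rangle,\qquad l=1,\dots,|\mathbf x|,
\tag{2}
$$

arranged in nondecreasing order. Since $z_{\xi,g}=M_{\xi,g}\circ T$, the definition of SOL reads

$$
\mathrm{SOL}^2(p,q)
=d\int_{\mathbb S^{d-1}}\int_{L_2}
\mathrm W^2\big((z_{\xi,g})_\#p,\,(z_{\xi,g})_\#q\big)\,\mathrm d\gamma(g)\,\mathrm d\sigma(\xi).
\tag{3}
$$

**Proposition 4.1.** *Let $\mathbf h$ be injective and let $\gamma\in\mathcal P_2(L_2)$ have full support. Then, for all $p,q\in\mathcal P(\mathcal V^{\le L})$,*

$$
\mathrm{SOL}(p,q)=0\iff p=q.
$$

This is Proposition 4.2 of Kornhardt et al. (2026), without the restriction to uniformly weighted empirical distributions. We prove it in Appendix A.1 by finding one slice at which the integrand of (3) vanishes and $z_{\xi,g}$ is injective. The other metric axioms are routine and are recorded in Appendix A.3. Hence SOL is a metric on all of $\mathcal P(\mathcal V^{\le L})$.

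### 4.2 Consequences of the Argument

The prefix structure is not essential. Changing one step of the proof gives the result on which the earlier proof relied.

**Corollary 4.2.** *Let $\gamma$ have full support, and let $\boldsymbol\mu,\boldsymbol\nu$ be concentrated on finitely many finitely supported measures on $\mathbb R^d$. Then $\mathrm{DSW}(\boldsymbol\mu,\boldsymbol\nu\mid\gamma)=0$ if and only if $\boldsymbol\mu=\boldsymbol\nu$.*

In particular, for any encoder, including a bidirectional one, SOL is definite exactly when distinct texts have distinct token clouds.

For Gaussian slicing measures, the separating slice can be drawn at random.

**Corollary 4.3.** *Let $\mathbf h$ be injective and let $\gamma$ be Gaussian with full support. Then, for $\sigma\otimes\gamma$-almost every $(\xi,g)$, the function*

$$
(p,q)\mapsto\mathrm W\big((z_{\xi,g})_\#p,(z_{\xi,g})_\#q\big)
$$

*is a metric on $\mathcal P(\mathcal V^{\le L})$.*

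Thus replacing the integrals in (3) by Monte Carlo averages almost surely preserves definiteness. This statement concerns exact inner products in $L_2$ and does not cover the additional discretization of $g$ used in the implementation of SOL. Both corollaries are proved in Appendix A.2.

## 5 Conclusion

Definiteness of SOL follows from the finiteness of the set of texts. A generic direction $\xi$ keeps the texts apart as step functions, and a generic function $g$ keeps these step functions apart as real numbers. The resulting slice only relabels the texts and therefore loses no information about their distribution.

## A Proofs and Technical Details

### A.1 SOL is Definite

**Proposition 4.1 (restated).** *Let $\mathbf h$ be injective and let $\gamma\in\mathcal P_2(L_2)$ have full support. Then, for all $p,q\in\mathcal P(\mathcal V^{\le L})$, $\mathrm{SOL}(p,q)=0\iff p=q$.*

*Proof.* If $p=q$, the integrand in (3) is zero. Conversely, let $\mathrm{SOL}(p,q)=0$.

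*Choice of $\xi$.* The inner integral in (3) vanishes for $\sigma$-almost every $\xi$. Moreover, almost every $\xi$ is orthogonal to none of the finitely many nonzero vectors $\mathbf h(\mathbf x)-\mathbf h(\mathbf y)$, $\mathbf x\ne\mathbf y$. Fix a $\xi$ with both properties.

Then the functions $f_{\mathbf x}:=f_{\xi,\mathbf x}$ are pairwise distinct in $L_2$. Indeed, suppose that $f_{\mathbf x}=f_{\mathbf y}$. By (2), the height $\langle\xi,\mathbf h(\mathbf x)\rangle$ of $f_{\mathbf x}$ equals some height $\langle\xi,\mathbf h(\mathbf y_{\le l})\rangle$ of $f_{\mathbf y}$, so $\mathbf x=\mathbf y_{\le l}$ is a prefix of $\mathbf y$. By symmetry, $\mathbf y$ is a prefix of $\mathbf x$, and hence $\mathbf x=\mathbf y$.

*Choice of $g$.* The complement of a closed hyperplane is open and dense. Therefore so is the finite intersection

$$
G_\xi:=\bigcap_{\mathbf x\ne\mathbf y}\big\{g\in L_2:\ \langle f_{\mathbf x}-f_{\mathbf y},g\rangle_{L_2}\ne0\big\},
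$$

and full support gives $\gamma(G_\xi)>0$. Since the inner integral in (3) is zero, its integrand vanishes at some $g\in G_\xi$. For this $g$, the map $z:=z_{\xi,g}$ is injective and satisfies $z_\#p=z_\#q$.

*Conclusion.* For every text $\mathbf x$,

$$
p(\{\mathbf x\})=(z_\#p)(\{z(\mathbf x)\})=(z_\#q)(\{z(\mathbf x)\})=q(\{\mathbf x\}).\qquad\square
$$

### A.2 Finite Meta-Measures and Random Slices

*Proof of Corollary 4.2.* Equal meta-measures have distance zero. Conversely, let (1) vanish. Let $\mu_1,\dots,\mu_N$ be the distinct atoms of $\boldsymbol\mu+\boldsymbol\nu$, and let $S\subset\mathbb R^d$ be the finite union of their supports. As above, fix a $\xi$ for which the inner integral in (1) vanishes and $\langle\xi,\cdot\rangle$ is injective on $S$.

For $v\in S$, the function $Q_{\xi,\mu_i}$ takes the value $\langle\xi,v\rangle$ on a set of Lebesgue measure exactly $\mu_i(\{v\})$. Hence $Q_{\xi,\mu_1},\dots,Q_{\xi,\mu_N}$ are pairwise distinct in $L_2$. The last two steps of Appendix A.1 now apply with these functions in place of the $f_{\mathbf x}$ and with $M_{\xi,g}$ in place of $z$. They give $\boldsymbol\mu(\{\mu_i\})=\boldsymbol\nu(\{\mu_i\})$ for all $i$. $\square$

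*Proof of Corollary 4.3.* For $f\ne0$ and $g\sim\gamma$, the variable $\langle f,g\rangle_{L_2}$ is Gaussian. Its variance is positive, since otherwise $\gamma$ would be supported on a closed affine hyperplane. Hence it is almost surely nonzero.

By Appendix A.1, the $f_{\xi,\mathbf x}$ are pairwise distinct for almost every $\xi$, and for such $\xi$ we obtain $\gamma(G_\xi)=1$. By Fubini's theorem, $z_{\xi,g}$ is injective for almost every $(\xi,g)$. In that case $p\mapsto(z_{\xi,g})_\#p$ is injective, so it pulls $\mathrm W$ back to a metric. $\square$

### A.3 Well-Definedness and the Remaining Metric Axioms

For completeness, we check that (1), and hence (3), is well defined for the meta-measures of Corollary 4.2. Let $R$ bound the norms of all points in the clouds involved. If $\rho$ is a finitely supported probability measure and $u,v$ are real functions, the coupling $(u,v)_\#\rho$ gives

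$$
\mathrm W(u_\#\rho,v_\#\rho)\le\max_{\operatorname{supp}\rho}|u-v|.
\tag{4}
$$

On the line, $\mathrm W$ equals the $L_2$ distance of the quantile functions. So (4) shows that $\xi\mapsto Q_{\xi,\mu}$ is continuous for each cloud $\mu$, and hence so is $(\xi,g)\mapsto M_{\xi,g}(\mu)$. Applying (4) with $\rho=\boldsymbol\mu$ and $\rho=\boldsymbol\nu$ shows that the integrand of (1) is continuous. It is at most $4R^2\|g\|_{L_2}^2$, because $|M_{\xi,g}(\mu)|\le R\|g\|_{L_2}$, and is therefore integrable. Symmetry and the triangle inequality pass from $\mathrm W$ to DSW and SOL, the latter by Minkowski's inequality.

## B Extended Related Work

**Projections of discrete measures.** The recovery of finitely supported measures from finitely many projections goes back to Rényi (1952) and Heppes (1956). Tanguy et al. (2024) study random projections and the consequences for empirical sliced Wasserstein distances. That a generic projection is injective on a given finite set is folklore. Uribe Castañeda & Petrache (2026, Lemma 3.9), for example, use it to prove definiteness of sliced distances between persistence diagrams. Our contribution is the observation that it can be applied on both sides of the quantile map, which settles the double sliced case.

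**Injective slices.** Amir & Dym (2025) pair projected quantile functions with cosines and show that about $2Nd$ generic features embed all multisets of at most $N$ points in $\mathbb R^d$, regarded as probability measures. One feature suffices here because only finitely many clouds have to be separated. Cuesta-Albertos et al. (2006) show, under moment conditions, that one Gaussian projection almost surely distinguishes two given laws on a Hilbert space. Corollary 4.3 is an elementary counterpart for double slices of texts.

**Beyond finite clouds.** Our argument uses finiteness, which always holds for SOL. The heavier tools of Piening & Beinert (2026) reach further: they remark that their proof needs only a Carleman condition, and they also compare convergence in DSW with convergence in the Wasserstein-over-Wasserstein distance. We do not reprove those statements. Akbari et al. (2026) obtain a metric on all meta-measures over a compact space from a different slicing, based on continuous test functions.
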